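# State Dependent Performative Prediction Beyond Contraction: A Sharp 4/π Threshold for Finite Populations with ℓ₁ Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wai (2021) proved that greedily deployed stochastic approximation (SA) with Markovian agents finds the performatively stable solution when $\rho=L\epsilon/\mu<1$. Here $\mu$ and $L$ are the strong convexity and smoothness constants of the loss, and $\epsilon$ is the Wasserstein sensitivity of the data, which they measure with an $\ell_1$ ground cost. This paper determines how far the condition can be relaxed in their motivating model, a finite population of agents with continuous best responses, while their other assumptions are kept. First, the unchanged algorithm converges almost surely to the set of stable solutions for every $\rho\le4/\pi$, with diminishing step sizes. A suitable constant step size gives an average squared residual of $O(1/\sqrt T)$ in expectation. Second, $4/\pi$ is optimal. For $m\ge2$ agents with scalar data the threshold is exactly $2/(m\sin(\pi/2m))$, and above it the iterates can approach a limit cycle almost surely. Third, for $\rho>\sqrt6$, every algorithm needs $\Omega(n)$ deployments in the worst case to reach a small constant residual, with $n$-dimensional data and $O(\log n)$ parameters.

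## 1 Introduction

A deployed model often changes the data on which it is later retrained. Loan applicants, for instance, gradually adjust their profiles to a published classifier. Following Perdomo et al. (2020), let $\mathcal D(\theta)$ be the distribution induced by a model $\theta\in\mathbb R^d$, and let $\ell(\theta;z)$ be a strongly convex loss. A model is *performatively stable* if it minimizes the risk on the distribution it induces, that is, if

$$h(\theta):=\mathbb E_{z\sim\mathcal D(\theta)}[\nabla\ell(\theta;z)]=0.\tag{1}$$

Li and Wai (2021) studied a learner who takes one stochastic gradient step per sample while the agents evolve as a controlled Markov chain. They proved an $O(1/k)$ mean squared error when $\rho:=L\epsilon/\mu<1$.

This condition is usually regarded as tight. Gradient descent can diverge when $\rho\ge1$ (Mendler-Dünner et al., 2020), and finding a stable model is intractable just above $\rho=1$ (Anagnostides et al., 2026). Neither obstruction settles the matter in the setting of Li and Wai. Their noise assumption rules out divergence. They also measure sensitivity with an $\ell_1$ transport cost, whereas the hardness result uses the Euclidean cost. *Does their algorithm converge beyond $\rho=1$? If so, where does it stop?* Our contributions are as follows.

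- **Convergence beyond contraction.** Under the remaining assumptions of Li and Wai, the algorithm converges to the set of stable solutions for all $\rho\le4/\pi\approx1.273$, for any finite population with continuous best responses. For $\rho<4/\pi$ the result also covers arbitrary distributions of scalar data. The finite-time bound has no explicit dependence on dimension (Theorem 1).
- **A matching example.** For $m\ge2$ agents with scalar data, the threshold is $2/(m\sin(\pi/2m))$. It equals $\sqrt2$ for two agents and $4/3$ for three, and it decreases to $4/\pi$. Above it, we construct an instance whose unique stable solution is missed almost surely from every initial model (Theorem 2).
- **A limit for all algorithms.** For $\rho>\sqrt6$, no learner has a dimension-free guarantee, even if it observes exact best responses (Theorem 3).

Section 2 describes the model and Section 3 states the results. Section 4 outlines the convergence proof and Section 5 presents the hard instances. The appendices complete the proofs.

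**Related Works.** The regime $\rho<1$ underlies the analyses of Perdomo et al. (2020), Mendler-Dünner et al. (2020) and Drusvyatskiy and Xiao (2023). Brown et al. (2022) use a related contraction condition for stateful populations. Farina and Perdomo (2026a,b) obtain stable *mixtures* of models without a sensitivity condition, and a single stable model for $\rho\le1$. At accuracy $\delta$, the fixed-point method of Diakonikolas (2025) reaches $\rho\le1+O(\delta)$. For the Euclidean cost, Anagnostides et al. (2026) match this order with PPAD-hardness and exponential query lower bounds. Our margin above $1$ does not shrink with the accuracy.

Several of our tools are classical. Area-contracting flows converge to equilibria by the work of Smith (1986) and Li and Muldowney (1995); see Wu et al. (2022) for a survey. The number $4/\pi$ is the projection constant of the Euclidean plane (Grünbaum, 1960). We treat Markov noise by the Poisson decomposition of Benveniste et al. (1990), and escape from an unstable point in the spirit of Pemantle (1990) and Brandière and Duflo (1996). Theorem 3 combines a fan of two-dimensional cells, as in Lin and Sternfeld (1985), with a hidden path, as in Hirsch et al. (1989). Its damping step is a geodesic version of the one in Anagnostides et al. (2026).

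**Notations.** Samples lie in $\mathsf Z\subset\mathbb R^n$. The norm $\|\cdot\|$ is Euclidean, $\nabla\ell$ is the gradient in $\theta$, and $D$ denotes a Jacobian. We write $\Theta_{PS}=\{h=0\}$, and $\mathcal F_k$ for the history up to iteration $k$. Finally,

$$c_N=N\sin\frac{\pi}{2N},\qquad c_\infty=\frac\pi2 .$$

The sequence $c_N$ increases strictly to $c_\infty$.

## 2 State-dependent Performative Prediction

The agents have a state $\hat z_k$, which determines the sample $z_k$. The state moves according to a Markov kernel $P_\theta$ controlled by the deployed model.

> **Algorithm 1: State-dependent SA (Li and Wai, 2021).** Given $\theta_0$, for $k=0,1,\dots$,
> $$\hat z_{k+1}\sim P_{\theta_k}(\hat z_k,\cdot),\qquad\theta_{k+1}=\theta_k-\gamma_{k+1}\nabla\ell(\theta_k;z_{k+1}).$$

### 2.1 Examples

**Example 1 (Finite population).** There are $m$ agents. Agent $i$ has a strongly concave utility $U_i(\cdot\,;\theta)$ whose maximizer $z^i_\star(\theta)$ is continuous in $\theta$, and

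$$\mathcal D(\theta)=\frac1m\sum_{i=1}^m\delta_{z^i_\star(\theta)}.$$

In the *adapted best response* dynamics of Li and Wai, each round selects a uniformly random set of $pm$ agents, where $p\in(0,1]$. Each selected agent takes the step $z^i\leftarrow z^i+\alpha\nabla U_i(z^i;\theta_k)$. The learner then samples one agent uniformly. The state is $\hat z=(z^1,\dots,z^m,z)$.

**Example 2 (Scalar data).** Here $n=1$, while $\mathcal D(\theta)$ and the model dimension $d$ are arbitrary. The $\ell_1$ and Euclidean costs coincide in this case.

## 3 Main Results

We begin with three conditions on the loss.

**Assumption 1.** For each $z$, the function $\ell(\cdot\,;z)$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 2.** $\|\nabla\ell(\theta;z)-\nabla\ell(\theta';z')\|\le L(\|\theta-\theta'\|+\|z-z'\|)$ for all $\theta,\theta',z,z'$.

**Assumption 3.** There are $\theta^\circ$ and $\sigma$ such that $\sup_z\|\nabla\ell(\theta^\circ;z)\|\le\sigma$.

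Assumption 3 follows from Li and Wai's noise assumption, evaluated at a stable solution. Put

$$\Lambda=L(1+\epsilon),\qquad R=\max\{\|\theta_0-\theta^\circ\|,\sigma/\mu\},\qquad G=2LR,$$

where $\epsilon$ is the sensitivity below. Let $\mathcal B$ be the closed ball of radius $R$ about $\theta^\circ$.

**Assumption 4.** There is a function $\psi$ such that, for all $\theta,\theta'\in\mathcal B$ and all states $\hat z$,

$$\nabla\ell(\theta;z)-h(\theta)=\psi(\theta;\hat z)-P_\theta\psi(\theta;\hat z),$$
$$\|\psi(\theta;\hat z)\|\le\widehat L,\qquad\|P_\theta\psi(\theta;\hat z)-P_{\theta'}\psi(\theta';\hat z)\|\le L_P\|\theta-\theta'\|.$$

This collects Li and Wai's Assumptions 4 and 5 and their local bound on the Poisson solution. The next condition is their Assumption 6.

**Assumption 5.** $W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\|$, where $W_1$ has ground cost $\|z-z'\|_1$.

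Our proof uses a single coupling for all models.

**Assumption 5′.** There is a jointly measurable family of random vectors $Z_\theta\sim\mathcal D(\theta)$ with $\mathbb E\|Z_\theta-Z_{\theta'}\|_1\le\epsilon\|\theta-\theta'\|$.

In Examples 1 and 2, Assumptions 5 and 5′ are equivalent, with the same $\epsilon$. Assumption 5′ also covers fixed features with a shifting scalar label, when sensitivity is measured conditionally on the features. Appendix A verifies these facts.

Step sizes are always deterministic, positive and non-increasing, with $\gamma_1\le1/\Lambda$. We call them *diminishing* if in addition $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.

> **Theorem 1.** Let Assumptions 1–4 and 5′ hold. Set $N=mn$ in Example 1 and $N=\infty$ otherwise, and suppose that
> $$q:=c_N\rho/2<1.$$
> Then, for every $T\ge1$,
> $$\sum_{k=0}^{T-1}\gamma_{k+1}\mathbb E\|h(\theta_k)\|^2\le\frac{72RG}{\sqrt{1-q^2}}+\frac{10\Lambda\nu^2}{1-q^2}\sum_{k=1}^T\gamma_k^2,\tag{2}$$
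> where $\nu=G+5\widehat L+L_PG/\Lambda$. With diminishing step sizes, $\operatorname{dist}(\theta_k,\Theta_{PS})\to0$ almost surely.

The choice $\gamma_k\equiv1/(\Lambda\sqrt T)$ gives $T^{-1}\sum_{k<T}\mathbb E\|h(\theta_k)\|^2=O(1/\sqrt T)$, with no bias term. By strong convexity, the excess risk of $\theta$ on its own distribution is at most $\|h(\theta)\|^2/(2\mu)$. At $\rho=1$, where the bound of Li and Wai becomes infinite, we have $1/(1-q^2)<3$.

The next theorem shows that the range of $\rho$ is optimal.

> **Theorem 2.** Let $m\ge2$, $0<\mu\le L$, and $q=c_m\rho/2>1$. There is an instance of Example 1 with $m$ agents, $n=1$, $d=2$ and $\Theta_{PS}=\{0\}$ that has the following property. For every selection fraction $p$ and response rate $\alpha\in(0,1]$, it satisfies Assumptions 1–5. Yet for every $\theta_0$ and all diminishing step sizes, almost surely,
> $$\|\theta_k\|^2\to\frac{q^2+1}2,\qquad\|h(\theta_k)\|^2\to\frac{\mu^2(q^2-1)}2>0.$$

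Since $c_N<\pi/2$ for finite $N$ and $c_m\to\pi/2$, the two theorems give an exact characterization.

> **Corollary 1.** Fix $0<\mu\le L$, $\epsilon$, and diminishing step sizes. Algorithm 1 converges almost surely to $\Theta_{PS}$ on every instance of Example 1 satisfying Assumptions 1–5 if and only if
> $$\epsilon\le\frac4\pi\cdot\frac\mu L.$$

**On the Error Criterion.** For $\rho>1$ there can be several stable solutions, as with $h(\theta)=\mu(\theta-\rho\tanh\theta)$. Moreover, an $O(1/k)$ bound on the squared *distance* already fails at $\rho=1$. Take $\ell=\mu\theta^2/2-L\theta z$ with $|z|\le\mu/L$, and one agent who responds immediately with $(\mu/L)(\theta-\theta^3/3)$ on $[-1,1]$, extended constantly outside. From $\theta_0=1$, the recursion $\theta_{k+1}=\theta_k-\gamma_{k+1}\mu\theta_k^3/3$ gives $\theta_k^{-2}\le1+2\mu\sum_{j\le k}\gamma_j$. Thus $\theta_k^2=\Omega(k^{-1/2})$ for all diminishing step sizes. This is why (2) is stated for the residual.

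**On Other Algorithms.** Changing the algorithm can extend the dimension-free range by a factor of at most $\sqrt6\,\pi/4<2$.

> **Theorem 3.** Let $0<\mu\le L$ and $\rho>\sqrt6$. There are $c,C>0$, depending only on $\rho$, such that the following holds for every $n\ge24$. There is a finite family of one-agent instances of Example 1, with data in $\mathbb R^n$, $d\le C\log n$ and a common loss, satisfying Assumptions 1–5 with constants independent of $n$. Consider any randomized learner that makes at most $n/12-1$ deployments and observes the exact best response to each. On some instance in the family, its output satisfies $\|h(\hat\theta)\|\ge c\mu$ with probability at least $1/2$.

## 4 Proof Outline of Theorem 1

For $\rho>1$, the flow $\dot\theta=-h(\theta)$ may expand distances. The central observation is that an $\ell_1$ sensitivity budget cannot be used at full efficiency in every direction of a plane. As a result, the flow still contracts areas.

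For a matrix $J$ and orthonormal vectors $a,b$, define

$$\zeta_{a,b}(J)=\langle a,Ja\rangle+\langle b,Jb\rangle+\mathrm i\big(\langle b,Ja\rangle-\langle a,Jb\rangle\big).$$

The real and imaginary parts are the divergence and the curl in the plane spanned by $a,b$. The lemmas below assume the hypotheses of Theorem 1 and are proved in Appendix B.

**Lemma 1.** *The field $h$ is a uniform limit of smooth $\Lambda$-Lipschitz fields $h_\delta$ such that every $\zeta=\zeta_{a,b}(Dh_\delta(\theta))$ lies within distance $c_NL\epsilon=2\mu q$ of a real number that is at least $2\mu$. In particular,*

$$\operatorname{Re}\zeta\ge2\mu(1-q),\qquad|\operatorname{Im}\zeta|\le\frac q{\sqrt{1-q^2}}\operatorname{Re}\zeta.\tag{3}$$

The first inequality is the area contraction condition of Smith (1986). We need a form of his criterion that allows Lipschitz fields and perturbed paths. Write $K=(1-q^2)^{-1/2}$.

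**Lemma 2.** *Every Lipschitz path $y:[0,t]\to\mathbb R^d$ satisfies*

$$\int_0^t\|h(y)\|^2\le2K\|y(t)-y(0)\|\max_{[y(0),y(t)]}\|h\|+K^2\int_0^t\|\dot y+h(y)\|^2,$$

*where the maximum is over the line segment joining the endpoints.*

Applying Lemma 2 directly to the iterates would leave a constant noise floor, so we first filter the noise. Let $\xi_{k+1}=\nabla\ell(\theta_k;z_{k+1})-h(\theta_k)$, and define

$$u_0=0,\qquad u_{k+1}=(1-\Lambda\gamma_{k+1})u_k+\gamma_{k+1}\xi_{k+1},\qquad r_k=\|u_k\|+G\gamma_{k+1}.$$

**Lemma 3.** *The iterates remain in $\mathcal B$, on which $\|\nabla\ell\|\le G$. Moreover, $\|u_k\|\le2G/\Lambda$ and*

$$\sum_{k<T}\gamma_{k+1}\mathbb E\,r_k^2\le\frac{\nu^2}\Lambda\sum_{k\le T}\gamma_k^2.$$

**Proof of Theorem 1.** The points $y_k=\theta_k+u_k$ satisfy

$$y_{k+1}=y_k-\gamma_{k+1}\big(h(\theta_k)+\Lambda u_k\big).$$

Interpolate them linearly, giving step $k$ the duration $\gamma_{k+1}$. At time $s$ into this step, $y-\theta_k=(1-\Lambda s)u_k-sh(\theta_k)$, which has norm at most $r_k$. Therefore

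$$\|\dot y+h(y)\|\le2\Lambda r_k,\qquad\|h(\theta_k)\|^2\le2\|h(y)\|^2+2\Lambda^2r_k^2.$$

We have $\|y_T-y_0\|\le2R+2G/\Lambda\le6R$. The segment $[y_0,y_T]$ lies within $2G/\Lambda$ of $\mathcal B$, so $\|h\|\le3G$ on it. Lemma 2 now gives, on every sample path,

$$\sum_{k<T}\gamma_{k+1}\|h(\theta_k)\|^2\le72KRG+(8K^2+2)\Lambda^2\sum_{k<T}\gamma_{k+1}r_k^2.$$

Taking expectations and using Lemma 3 proves (2).

With diminishing step sizes, (2) shows that $\sum_k\gamma_{k+1}\|h(\theta_k)\|^2<\infty$ almost surely. Also $\|h(\theta_{k+1})-h(\theta_k)\|\le\Lambda G\gamma_{k+1}$. If $\|h(\theta_k)\|\ge2a>0$, the residual therefore stays at least $a$ over steps of total size at least $a/(\Lambda G)$. The tail of the series from $k$ is then at least $a^3/(\Lambda G)$, which can happen only finitely often. Hence $h(\theta_k)\to0$, and compactness of $\mathcal B$ completes the proof. ∎

## 5 Hard Instances

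**A Limit Cycle (Theorem 2).** Identify $\mathbb R^2$ with $\mathbb C$. For $j=1,\dots,m$, set

$$s=c_m\epsilon,\qquad a_j=e^{\mathrm i\pi j/m},\qquad b_j=10sj,\qquad\bar\theta=\frac\theta{\max\{1,|\theta|\}}.$$

Here the bar denotes projection onto the unit disc. Agent $j$ starts at $b_j$ and has utility

$$U_j(z;\theta)=s\langle a_j,\bar\theta\rangle z-\tfrac12(z-b_j)^2.$$

Its best response is $b_j+s\langle a_j,\bar\theta\rangle$, and its data stay in $[b_j-s,b_j+s]$.

Put $\beta=Ls/2=q\mu$, and choose $\varphi\in(0,\pi/2)$ with $2\beta^2\cos^2\varphi=\beta^2+\mu^2$. The loss is

$$\ell(\theta;z)=\frac\mu2|\theta|^2-\langle\theta,g(z)\rangle,\qquad g(b_j+t)=L\big(3sa_j^2+te^{\mathrm i\varphi}a_j\big)\quad(|t|\le s).$$

We interpolate $g$ linearly between these intervals and extend it constantly beyond them. Since $\sum_ja_j^2=0$, we have $m^{-1}\sum_ja_j\langle a_j,v\rangle=v/2$. Hence

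$$h(\theta)=\mu\theta-\beta e^{\mathrm i\varphi}\bar\theta.\tag{4}$$

As $\sin\varphi>0$, the origin is the only zero. As $\beta\cos\varphi>\mu$, it repels the flow, and the circle of radius $r_\star=\beta\cos\varphi/\mu$ attracts it. Appendix C verifies the assumptions and proves that the iterates approach this circle.

The same construction shows that the ground cost matters. Use planar data with $s=\epsilon$, best responses $b_j+\epsilon\bar\theta$, and $g(b_j+t)=L(3\epsilon a_j^2+e^{\mathrm i\varphi}t)$ on the discs $|t|\le\epsilon$. The *Euclidean* sensitivity is $\epsilon$, and (4) holds with $\beta=L\epsilon$. With that cost, convergence fails for every $\rho>1$.

**A Hidden Path (Theorem 3).** Index the coordinates of $\mathbb R^n$ by $0,\dots,n-1$. Let $X$ be the *fan* of nonnegative vectors of norm at most one that are supported on two consecutive coordinates. Its points are

$$[r,s]=r\Big(\cos\frac{\pi t}2\,e_i+\sin\frac{\pi t}2\,e_{i+1}\Big),\qquad s=i+t\in[0,n-1],\quad r,t\in[0,1].$$

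Write $s_1=\min\{s,1\}$, and define $A:X\to X$ by

$$A[r,s]=\begin{cases}[\,1-4rs_1,\ 0\,],&r\le\frac14,\\ [\,1-(2-4r)s_1,\ (s-1)_+\,],&\frac14\le r\le\frac12,\\ [\,1,\ \min\{(s+4r-3)_+,\,n-1\}\,],&r\ge\frac12.\end{cases}\tag{5}$$

This map moves every point by a fixed amount, except in the last cell of the fan. Appendix D turns a damped version of $A$ into a best response and permutes the coordinates at random. An approximately stable model then reveals the end of a hidden path.

**Conclusions & Limitations.** For finite populations under the assumptions of Li and Wai, the exact sensitivity threshold of state-dependent SA is $4\mu/(\pi L)$. Three questions remain open here. First, for general multivariate distributions Theorem 1 needs Assumption 5′, and we have not determined the threshold under Assumption 5 alone. Second, we do not claim that the rate $1/\sqrt T$ is optimal. Third, the dimension-free threshold for arbitrary algorithms is only located in $[4/\pi,\sqrt6]$.

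## A Supplementary Information for the Examples

Assumption 5′ always implies Assumption 5. We prove the converse in the two examples.

In Example 1, let $Z_\theta=z^I_\star(\theta)$ with $I$ uniform. By Birkhoff's theorem, an optimal transport between $\mathcal D(\theta)$ and $\mathcal D(\theta')$ is given by a permutation of the agents. Fix $\theta$ and let $\theta'\to\theta$. The cost of the identity permutation tends to zero. Any permutation that matches two agents with different responses at $\theta$ has cost bounded away from zero. Every remaining permutation has the same cost as the identity. Thus, for $\theta'$ near $\theta$,

$$\mathbb E\|Z_\theta-Z_{\theta'}\|_1=W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\|.$$

This holds at every $\theta$, so it extends along line segments to all pairs.

In Example 2, let $Z_\theta$ be the quantile function of $\mathcal D(\theta)$ evaluated at one uniform random variable. This coupling attains $W_1$ for all pairs simultaneously.

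Finally, suppose that $z=(x,y)$, where the law of $x$ is fixed and $y$ is scalar with jointly measurable conditional laws $\mathcal D(\theta\mid x)$. If $\mathbb E_xW_1(\mathcal D(\theta\mid x),\mathcal D(\theta'\mid x))\le\epsilon\|\theta-\theta'\|$, then conditional quantiles give Assumption 5′.

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 1

The map $H(\theta,\vartheta)=\mathbb E\nabla\ell(\theta;Z_\vartheta)$ is $L$-Lipschitz in $\theta$ and $L\epsilon$-Lipschitz in $\vartheta$. Let $\phi_\delta$ be a smooth probability density supported in the ball of radius $\delta$. Convolve $H$ with $\phi_\delta$ in each variable to obtain $H_\delta$, and set $h_\delta(\theta)=H_\delta(\theta,\theta)$. Then $h_\delta$ is smooth and $\Lambda$-Lipschitz, and $\|h_\delta-h\|\le\Lambda\delta$.

Each $H(\cdot,\vartheta)$ is the gradient of a $\mu$-strongly convex function. Hence $D_1H_\delta$ is symmetric and at least $\mu I$, so $\zeta_{a,b}(D_1H_\delta)$ is real and at least $2\mu$. The matrix $D_2H_\delta$ is an average of matrices $D(F*\phi_\delta)$, where $F=H(\theta,\cdot)$ for a fixed $\theta$. It remains to show that

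$$|\zeta_{a,b}(D(F*\phi_\delta))|\le c_NL\epsilon.\tag{6}$$

*Smoothing.* By Kirszbraun's theorem, a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Extend $\nabla\ell(\theta;\cdot)$ in this way and mollify it at scale $\eta$, obtaining a smooth $L$-Lipschitz map $g^\eta$.

By Fubini's theorem, $\vartheta\mapsto Z_\vartheta$ is almost surely locally integrable, so $Z^\eta=Z*\phi_\eta$ is almost surely smooth. It obeys the Lipschitz bound in Assumption 5′, and $\mathbb E\|Z^\eta_\vartheta-Z_\vartheta\|_1\le\epsilon\eta$. Consequently $F^\eta:=\mathbb Eg^\eta(Z^\eta)$ converges uniformly to $F$, and $D(F^\eta*\phi_\delta)\to D(F*\phi_\delta)$. It suffices to prove (6) for $F^\eta$.

Let $v_l$ be the gradient in $\vartheta$ of the $l$th coordinate of $Z^\eta_\vartheta$. Fatou's lemma gives, for every $\vartheta$ and every unit vector $u$,

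$$\mathbb E\sum_{l=1}^n|\langle v_l,u\rangle|\le\epsilon.\tag{7}$$

By the chain rule and Fubini's theorem,

$$D(F^\eta*\phi_\delta)=\Big(\mathbb E\sum_lw_lv_l^\top\Big)*\phi_\delta,\qquad w_l=\partial_lg^\eta(Z^\eta),\quad\|w_l\|\le L.$$

*The planar bound.* Put $Qv=\langle a,v\rangle+\mathrm i\langle b,v\rangle$. Direct expansion shows that $\zeta_{a,b}(wv^\top)$ is the product of $Qw$ and the complex conjugate of $Qv$. Thus (6) follows from

$$\mathbb E\sum_l|Qv_l|\le c_N\epsilon.\tag{8}$$

For $N=\infty$, average (7) over the unit circle in the plane spanned by $a,b$. The average of $|\langle v,u\rangle|$ is $(2/\pi)|Qv|$, which proves (8).

In Example 1, the left side of (8) is $\sum_{j=1}^N|p_j|$ for $N=mn$ planar vectors $p_j$, which absorb the weights $1/m$. By (7), the Minkowski sum $\sum_j[-p_j,p_j]$ lies in the disc of radius $\epsilon$. It is a convex polygon with at most $2N$ sides and perimeter $4\sum_j|p_j|$. Moving its vertices radially to the circle and taking their convex hull enlarges the polygon, and hence its perimeter. By concavity of the sine, the resulting perimeter is at most $4N\epsilon\sin(\pi/2N)$. This proves (8). ∎

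### B.2 Proof of Lemma 2

The inequality is preserved by uniform limits. By Lemma 1, we may assume that $h$ is smooth and $\Lambda$-Lipschitz and satisfies (3). Put $\tau=q/\sqrt{1-q^2}$. Let $\Phi_t$ be the flow of $-h$, and define

$$M_t=D\Phi_t(x),\qquad J_t=Dh(\Phi_t(x)),\qquad B_t=M_t^\top(J_t-J_t^\top)M_t.$$

Then $\dot M_t=-J_tM_t$ and $h(\Phi_t(x))=M_th(x)$.

Fix orthonormal $a,b$, and let $\mathcal A_t$ be the area of the parallelogram spanned by $M_ta$ and $M_tb$. Let $\zeta_t$ be $\zeta(J_t)$ evaluated on an orthonormal basis of their span. Then

$$\dot{\mathcal A}_t=-(\operatorname{Re}\zeta_t)\mathcal A_t,\qquad|\langle a,B_tb\rangle|=|\operatorname{Im}\zeta_t|\,\mathcal A_t\le-\tau\dot{\mathcal A}_t.$$

The norm of a skew-symmetric matrix is attained on an orthonormal pair. Hence $\|B_t\|\le2\Lambda e^{-2\mu(1-q)t}$. The integral $S(x)=\int_0^\infty B_t\,dt$ converges uniformly and is skew-symmetric, with $\|S\|\le\tau$. For $d=1$, simply $B_t=S=0$.

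Consider the field $f_t(x)=M_t^\top h(\Phi_t(x))$. Second derivatives of $\Phi_t$ are symmetric, so $Df_t-Df_t^\top=B_t$. Moreover,

$$\partial_tf_t=-M_t^\top(J_t+J_t^\top)h(\Phi_t(x))=-\nabla_x\|h(\Phi_t(x))\|^2-B_th(x).$$

Integrating in time gives

$$\Big(I-\int_0^TB_t\,dt\Big)h=f_T+\nabla\int_0^T\|h\circ\Phi_t\|^2dt.$$

The curl of the right side is $B_T$, which tends to zero uniformly. Thus the continuous field $(I-S)h$ has zero distributional curl, and it equals $\nabla V$ for some $V\in C^1(\mathbb R^d)$. By skew-symmetry,

$$\langle\nabla V,h\rangle=\|h\|^2,\qquad\|\nabla V\|\le\sqrt{1+\tau^2}\,\|h\|=K\|h\|.$$

Along the path $y$, almost everywhere,

$$\frac{d}{dt}V(y)\le-\|h(y)\|^2+K\|h(y)\|\,\|\dot y+h(y)\|\le-\frac12\|h(y)\|^2+\frac{K^2}2\|\dot y+h(y)\|^2.$$

Integrate, and bound $V(y(0))-V(y(t))$ along the segment joining the endpoints. ∎

### B.3 Proof of Lemma 3

For $\gamma\le1/L$, the map $\theta\mapsto\theta-\gamma\nabla\ell(\theta;z)$ is $(1-\gamma\mu)$-Lipschitz. Therefore

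$$\|\theta_{k+1}-\theta^\circ\|\le(1-\gamma_{k+1}\mu)\|\theta_k-\theta^\circ\|+\gamma_{k+1}\sigma,$$

and the iterates stay in $\mathcal B$. On this ball, $\|\nabla\ell\|\le\sigma+LR\le G$. It follows that $\|\xi_k\|\le2G$ and, by induction, $\|u_k\|\le2G/\Lambda$.

Put $\psi_j=P_{\theta_j}\psi(\theta_j;\hat z_j)$. Assumption 4 gives

$$\xi_j=\Delta_j+(\psi_{j-1}-\psi_j)+e_j.\tag{9}$$

Here $\Delta_j=\psi(\theta_{j-1};\hat z_j)-\psi_{j-1}$ is a bounded martingale difference with $\mathbb E\|\Delta_j\|^2\le\widehat L^2$. The remainder $e_j=\psi_j-P_{\theta_{j-1}}\psi(\theta_{j-1};\hat z_j)$ satisfies $\|e_j\|\le L_PG\gamma_j$.

Fix $k\ge1$ and write

$$\Pi_{j,k}=\prod_{i=j+1}^k(1-\Lambda\gamma_i),\qquad w_j=\gamma_j\Pi_{j,k},\qquad\Gamma_k=\sum_{j\le k}\gamma_j^2\Pi_{j,k}.$$

Then $u_k=\sum_jw_j\xi_j$. Telescoping gives $\sum_jw_j\le1/\Lambda$, so $\Gamma_k\le\Lambda^{-2}$. We bound the three contributions from (9).

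- The martingale part has $L^2$ norm at most $\widehat L\sqrt{\Gamma_k}$.
- The remainder part has norm at most $L_PG\Gamma_k\le(L_PG/\Lambda)\sqrt{\Gamma_k}$.
- By summation by parts, the middle part is at most $\widehat L$ times the total variation of $(0,w_1,\dots,w_k,0)$, which is twice its upward variation. Monotonicity of the step sizes gives $w_j-w_{j-1}\le\Lambda\gamma_j^2\Pi_{j,k}$ for $j\ge2$. This part is therefore at most $2\widehat L(w_1+\Lambda\Gamma_k)\le4\widehat L\sqrt{\Gamma_k}$.

Thus $\mathbb E\|u_k\|^2\le(\nu-G)^2\Gamma_k$, where we set $\Gamma_0=0$. Since $\Lambda\gamma_{k+1}\Pi_{j,k}=\Pi_{j,k}-\Pi_{j,k+1}$,

$$\sum_{k<T}\gamma_{k+1}\Gamma_k\le\frac1\Lambda\sum_{j\le T}\gamma_j^2.$$

The same bound holds for $\sum_{k<T}\gamma_{k+1}^3$. Minkowski's inequality completes the proof. ∎

## C Proof of Theorem 2

### C.1 The assumptions

We have $|g|\le4Ls$, and consecutive intervals are $8s$ apart, so $g$ is $L$-Lipschitz. This gives Assumptions 1–3, with $\theta^\circ=0$ and $\sigma=4Ls$.

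The polygon $\sum_j[-a_j,a_j]$ is a regular $2m$-gon with side $2$, and so has circumradius $1/\sin(\pi/2m)$. Hence

$$\frac sm\sum_j|\langle a_j,v\rangle|\le\epsilon|v|.$$

As $\theta\mapsto\bar\theta$ is nonexpansive, Assumption 5 follows.

For Assumption 4, restrict the state space to the invariant intervals. Put $\kappa=p\alpha$, $F(\theta)=\beta e^{\mathrm i\varphi}\bar\theta$ and $g_{\rm av}=m^{-1}\sum_jg(z^j)$. Since $g$ is affine on each interval,

$$P_\theta[g(z)]=P_\theta g_{\rm av}=(1-\kappa)g_{\rm av}+\kappa F(\theta).$$

The bounded function $\psi=-g(z)-\frac{1-\kappa}\kappa g_{\rm av}$ therefore satisfies

$$P_\theta\psi=-\frac{1-\kappa}\kappa g_{\rm av}-F(\theta),\qquad\psi-P_\theta\psi=F(\theta)-g(z)=\nabla\ell(\theta;z)-h(\theta).$$

So Assumption 4 holds on all of $\mathbb R^2$, with $L_P=\beta$.

Finally, $|g(z^j)|\ge2Ls$ and $|g_{\rm av}|\le Ls$. The uniform choice of the sampled agent thus gives, in (9),

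$$\mathbb E[|\Delta_j|^2\mid\mathcal F_{j-1}]\ge(Ls)^2.\tag{10}$$

### C.2 The iterates leave the unit disc infinitely often

Below, $c,c',C$ are positive constants independent of $k$. Let $\lambda=\beta e^{\mathrm i\varphi}-\mu$, so that $\operatorname{Re}\lambda>0$. Let $E_k$ be the event that $|\theta_j|\le1$ for all $j\ge k$. On $E_k$, for $j\ge k$,

$$\theta_{j+1}=(1+\lambda\gamma_{j+1})\theta_j-\gamma_{j+1}\xi_{j+1}.$$

The products of the factors $1+\lambda\gamma_i$ diverge in modulus. Solving the recursion therefore gives, on $E_k$,

$$\theta_k=\sum_{j>k}\omega_j\xi_j,\qquad\omega_j=\gamma_j\prod_{i=k+1}^j(1+\lambda\gamma_i)^{-1}.$$

The weights are deterministic and satisfy

$$\sum_{j>k}|\omega_j|\le\frac1{\operatorname{Re}\lambda},\qquad|\omega_{j+1}-\omega_j|\le\gamma_j-\gamma_{j+1}+|\lambda|\gamma_j|\omega_{j+1}|.$$

Define $Y_k=\sum_{j>k}\omega_j\Delta_j-\theta_k$. By (9) and summation by parts,

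$$|Y_k|\le C\gamma_{k+1}\quad\text{on }E_k.\tag{11}$$

Let $v_k=\sum_{j>k}|\omega_j|^2$. By (10), boundedness of $\Delta_j$ and Burkholder's inequality,

$$\mathbb E[|Y_k|^2\mid\mathcal F_k]\ge c(v_k+|\theta_k|^2),\qquad\mathbb E[|Y_k|^4\mid\mathcal F_k]\le C(v_k+|\theta_k|^2)^2.$$

The Paley–Zygmund inequality then gives

$$\mathbb P(|Y_k|^2\ge cv_k/2\mid\mathcal F_k)\ge c'.\tag{12}$$

For each $l\ge2$, infinitely many $k$ satisfy $\gamma_{k+l}\ge\gamma_{k+1}/2$, since otherwise the step sizes would be summable. For all large such $k$, we have $v_k\ge l\gamma_{k+1}^2/16$. Taking $l$ large, (11) and (12) imply that $\mathbb P(E_k\mid\mathcal F_k)\le1-c'$ along an infinite deterministic sequence.

Now $E_j\subset E_k$ for $j\le k$, and $\mathbb P(E_j\mid\mathcal F_k)\to\mathbf 1_{E_j}$ by Lévy's zero-one law. Hence $\mathbb P(E_j)=0$ for every $j$.

### C.3 Convergence to the circle

By (9), the series $\sum_j\gamma_j\xi_j$ converges almost surely. Put $x_k=\theta_k-\sum_{j>k}\gamma_j\xi_j$. Then $x_k-\theta_k\to0$ and $x_{k+1}=x_k-\gamma_{k+1}h(\theta_k)$. The sequence is bounded, so whenever $|x_k|\ge1/2$, equation (4) gives

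$$|x_{k+1}|=|x_k|+\gamma_{k+1}\big(\chi(|x_k|)+o(1)\big),\qquad\chi(r)=\beta\cos\varphi\min\{r,1\}-\mu r.$$

The function $\chi$ is positive on $(0,r_\star)$ and negative beyond $r_\star>1$. By C.2, $|x_k|\ge3/4$ infinitely often, and the positive drift then keeps $|x_k|\ge1/2$ eventually.

Outside any neighborhood of $r_\star$, the drift on $[1/2,\infty)$ points toward $r_\star$ and is bounded away from zero. Since $\gamma_k\to0$ and $\sum\gamma_k=\infty$, we obtain $|\theta_k|\to r_\star$. By (4), $|h(\theta_k)|\to\beta\sin\varphi$. The choice of $\varphi$ gives the stated limits. ∎

## D Proof of Theorem 3

**Geometry of the fan.** Give $X$ its intrinsic path metric $d_X$. It is the unit ball of the Euclidean cone over an interval, and is therefore a CAT(0) space. In particular, geodesics are unique, and the distance between two constant-speed geodesics is convex in time (Bridson and Haefliger, 1999, II.2.2 and II.3.14). A geodesic from $[r,s]$ to $[r',s']$ stays in the sector between them if $|s-s'|<2$, and passes radially through the origin otherwise. We have

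$$\|y-y'\|_1\le\sqrt2\,d_X(y,y'),\tag{13}$$
$$d_X([r,s],[r',s'])\ge\max\big\{|r-r'|,\ r\min\{|s-s'|,1\}\big\}.\tag{14}$$

The first bound holds because each cell uses two coordinates. The second follows from $\sin(\pi t/2)\ge t$ on $[0,1]$.

**The map $A$.** The formulas in (5) agree on their common boundaries and at the origin. In the metric $dr^2+(\pi r/2)^2ds^2$, each has uniformly bounded derivatives: the first depends only on $rs_1$, and the others have $r\ge1/4$. So $A$ is $C_1$-Lipschitz for an absolute constant $C_1$. We claim that

$$d_X(y,Ay)\ge1/16\quad\text{for }y=[r,s]\text{ with }s\le n-2.\tag{15}$$

This follows from (14) in each of the three regions.

- For $r\le1/4$, either $rs_1\ge1/8$, or the new radius is at least $1/2$.
- For $1/4\le r\le1/2$, either $s\ge1/4$ and the angular coordinate changes by at least $1/4$, or the new radius is at least $3/4$.
- For $r\ge1/2$, either $r\le7/8$ and the new radius is $1$, or the angular coordinate increases by at least $1/2$.

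For $\eta\in(0,1)$, let $A_\eta y$ be the point a fraction $\eta$ along the geodesic from $y$ to $Ay$. By convexity, $A_\eta$ is $(1+C_1\eta)$-Lipschitz. Also $d_X(y,A_\eta y)=\eta\,d_X(y,Ay)$.

**A retraction.** For $x\in\mathbb R^n$, form the vector with coordinates

$$\Big(x_i-\max\big\{0,\max_{|j-i|\ge2}x_j\big\}\Big)_+,\tag{16}$$

and project it radially onto the unit ball. Call the result $\mathcal Rx$. Two nonconsecutive coordinates in (16) cannot both be positive, so $\mathcal Rx\in X$. Moreover, $\mathcal R$ fixes every point of $X$.

The map (16) is continuous and piecewise linear. On each piece it has at most two nonzero rows, with consecutive indices $i,i+1$. If both are nonzero, row $l\in\{i,i+1\}$ has the form $e_l$ or $e_l-e_j$ with $j\notin\{i,i+1\}$. Their Gram matrix has diagonal entries at most $2$ and off-diagonal entries in $\{0,1\}$, so its norm is at most $3$. A single nonzero row has norm at most $\sqrt2$. Radial projection does not increase lengths. Hence $\mathcal R$ is $\sqrt3$-Lipschitz into $(X,d_X)$.

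Set $\mathcal T=A_\eta\circ\mathcal R$. By (13),

$$\|\mathcal Tx-\mathcal Tx'\|_1\le\sqrt6(1+C_1\eta)\|x-x'\|.\tag{17}$$

For $y=\mathcal Rx$, we have

$$\eta\,d_X(y,Ay)=d_X(\mathcal Rx,\mathcal R\mathcal Tx)\le\sqrt3\|x-\mathcal Tx\|.$$

If $i$ is the position of a largest coordinate of $x$, then $y$ is supported in $\{i-1,i,i+1\}$. Together with (15), this gives

$$\|x-\mathcal Tx\|<\frac\eta{16\sqrt3}\quad\Longrightarrow\quad i\ge n-2.\tag{18}$$

**The instances.** For some $d=O(\eta^{-2}\log n)$, there is a matrix $W\in\mathbb R^{d\times n}$ such that $(1+\eta)^{-1}\|v\|\le\|Wv\|\le\|v\|$ for all $4$-sparse $v$ (Baraniuk et al., 2008). Let $\Sigma$ be the set of $2$-sparse vectors in the unit ball. Kirszbraun's theorem provides two maps:

- a $1$-Lipschitz map $g:\mathbb R^n\to\mathbb R^d$ equal to $W$ on $\Sigma$, which we project onto the unit ball;
- a $(1+\eta)$-Lipschitz map $\Psi:\mathbb R^d\to\mathbb R^n$ with $\Psi(Wv)=v$ on $\Sigma$.

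For each ordering of the coordinates that starts with coordinate $0$, build $X$ and $\mathcal T$ using that ordering. Define

$$\ell(\theta;z)=\frac\mu2\|\theta\|^2-\mu\langle\theta,g(Lz/\mu)\rangle,\qquad z_\star(\theta)=\frac\mu L\,\mathcal T(\Psi\theta).$$

The loss does not depend on the ordering. The single agent has utility $\langle z_\star(\theta),z\rangle-\|z\|^2/2$ and $p=\alpha=1$, so it responds immediately.

Assumptions 1–4 hold with $\theta^\circ=0$, $\sigma=\mu$, $\psi=\nabla\ell-h$, $\widehat L=2\mu$ and $L_P=0$. Choose $\eta$ so that $\sqrt6(1+C_1\eta)(1+\eta)\le\rho$. Then (17) gives Assumption 5.

With $x=\Psi\theta$, we have $h(\theta)=\mu(\theta-W\mathcal Tx)$, and hence

$$\|x-\mathcal Tx\|=\|\Psi\theta-\Psi W\mathcal Tx\|\le(1+\eta)\|h(\theta)\|/\mu.$$

Set $c=\eta/(16\sqrt3(1+\eta))$. By (18), if $\|h(\theta)\|<c\mu$, then every largest coordinate of $\Psi\theta$ is one of the last two in the ordering.

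**Counting deployments.** Draw the ordering uniformly. Consider an oracle that returns the predecessor or the successor of a given coordinate, and answers "end" when asked for the successor of the last one.

A deployment can be simulated with four such queries. Take a largest coordinate of $x=\Psi\theta$, and ask for its two successors and its two predecessors, stopping at coordinate $0$ if it is reached. These answers determine (16). Unless "end" is returned, they also determine $\mathcal Tx$. Indeed, (5) either changes the angular coordinate by at most one or maps to the known spoke $s=0$. Away from the ends, neither (5) nor the geodesic to its image depends on the absolute position. Near the start, the predecessor queries reveal that position.

Apply the same four queries to the learner's output. If $\|h(\hat\theta)\|<c\mu$, the answer "end" must occur within a total of $t\le n/3$ queries.

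Until that answer occurs, the history only specifies pairs of consecutive coordinates. Before query $j$, these pairs form at least $n-j+1$ chains. Conditionally on the history, the chains that do not contain coordinate $0$ appear in uniformly random order. Query $j$ therefore returns "end" with probability at most $1/(n-j)$. The probability of success is at most

$$\frac t{n-t}\le\frac12.$$

This bound holds on average over the orderings, so it holds for at least one of them. ∎
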